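\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Sym}{{\mathcal S}}
\newcommand{\Reg}{{\mathcal R}}
\newcommand{\Ch}{{\mathcal C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dvol}{\,d\mathrm{vol}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}

\begin{document}

\title[Takagi factorization along loops]{Takagi factorization along loops:\\ degeneracies of any multiplicity,\\ and exact counts for Gaussian matrix functions}
\author{Claude}
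\date{Autonomous unpublished manuscript}

\begin{abstract}
We study complex symmetric matrix functions of two real parameters. Dieci, Papini and Pugliese found how the Takagi vectors change sign along a loop around a generic double or zero singular value, and they proposed power laws for the number of such points. We remove the genericity assumption. For continuous functions with no degeneracy on the loop, we determine exactly which degeneracies the loop forces and which finite configurations it allows. At conical points of any multiplicity and corank, we list all possible sign changes and decide which points a small perturbation can remove. For the $n\times n$ Gaussian model of those authors, we prove that the expected numbers of coalescings and of losses of rank are exactly $\frac\pi2n(n-1)$ and $\frac\pi2n$. For each individual pair in the bulk of the spectrum, we prove that the density of coalescings is asymptotic to $\frac\pi6$ times the squared density of singular values.
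\end{abstract}

\maketitle

\section{Introduction. Degeneracies of the Takagi factorization.}

Let $n\ge2$, and let $\Sym$ be the space of complex symmetric $n\times n$ matrices. With the Frobenius norm, it is a real Euclidean space of dimension $n^2+n$. Each $A\in\Sym$ has a Takagi factorization (see \cite{HJ})
\[
A=USU^T,\qquad U^*U=I,\qquad S=\diag(\sigma_1,\dots,\sigma_n),\quad \sigma_1\ge\dots\ge\sigma_n\ge0 .
\]
Put $\sigma_{n+1}=0$ and
\[
\Sigma_j=\{A\in\Sym:\ \sigma_j=\sigma_{j+1}\},\qquad j=1,\dots,n .
\]
Thus $j<n$ corresponds to a coalescing and $j=n$ to a loss of rank. A matrix is \emph{degenerate} if it lies in some $\Sigma_j$, and \emph{regular} otherwise. We write $\Reg$ for the set of regular matrices, $\Sigma_j^\circ$ for the part of $\Sigma_j$ outside the other $\Sigma_k$, and $\Ch=\{\sigma\in\R^n:\sigma_1>\dots>\sigma_n>0\}$. The following facts are standard.

\begin{lem}\label{Cover}
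The map $(U,\sigma)\mapsto USU^T$ is a smooth covering $U(n)\times\Ch\to\Reg$, whose deck transformations change the signs of columns of $U$. If $A$ is a standard Gaussian vector of $\Sym$, its singular values have on $\Ch$ the density
\begin{equation}\label{Dens}
p(\sigma)=Z_n^{-1}h(\sigma)e^{-|\sigma|^2/2},\qquad h(\sigma)=\prod_i\sigma_i\prod_{i<k}(\sigma_i^2-\sigma_k^2).
\end{equation}
\end{lem}
\begin{proof}
The unitary factor of a regular matrix is unique up to the signs of its columns. With $H=U^*\dot U$, differentiation gives, as in \cite[Section 3]{DPP},
\begin{equation}\label{Diff}
(U^*\dot A\bar U)_{kl}=\dot\sigma_k\delta_{kl}+(\sigma_l-\sigma_k)\Real H_{kl}+i(\sigma_l+\sigma_k)\Img H_{kl}.
\end{equation}
So the Jacobian of the map is a nonzero constant times $h(\sigma)$, and both claims follow.
\end{proof}

Now let $A$ depend on two real parameters. The main theorem of Dieci, Papini and Pugliese \cite[Theorem 2.6]{DPP} concerns a loop that encloses a single, generic, degenerate point. If $\sigma_j=\sigma_{j+1}>0$ there, then columns $j$ and $j+1$ of $U$ return with the opposite sign. If $\sigma_n=0$, the last column does. Several generic points are discussed in \cite[Remark 2.7]{DPP}. With this test, those authors counted the degenerate points of
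\begin{equation}\label{Model}
A(x,y)=A_1\cos x+A_2\sin x+A_3\cos y+A_4\sin y,\qquad (x,y)\in\Omega_0=[0,2\pi]\times[0,\pi],
\end{equation}
where the $A_k$ are independent standard Gaussian vectors of $\Sym$ (their ensemble $\mathcal G$). The experiments suggested order $n^2$ coalescings, order $n$ losses of rank, and a density of coalescings proportional to the squared density of singular values \cite[Claims 4.4 and 4.5]{DPP}.

We strengthen their theorem in two ways.
\begin{itemize}
\item[(i)] We drop genericity and obtain necessary and sufficient conditions. Theorem \ref{Loop} says exactly which degeneracies a regular loop forces on a continuous function, and which finite configurations it allows. Theorems \ref{Conical} and \ref{Remove} give all sign patterns, and a criterion for removability, at conical points of any multiplicity and corank.
\item[(ii)] We find how often each sign change occurs in \eqref{Model}. Corollary \ref{Counts} gives the expected totals for every $n$. Theorem \ref{Single} proves the proposed density law, with its constant, for each single pair $(\sigma_j,\sigma_{j+1})$ with $j/n\to\kappa\in(0,1)$.
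\end{itemize}

Loop tests for real matrices go back to Longuet-Higgins \cite{LH}; see also \cite{JS,DP09}, and \cite{DP24} for generic losses of rank of unstructured complex matrices. The fundamental group of $\Reg$ is known: it is the class CI case of the classification of Lim, Bzdu\v{s}ek and Yang \cite{LBY}. For real symmetric pencils, sign changes at a multiple eigenvalue were studied in \cite{MC,PM}. The half-turn argument that we use is due to Lax \cite{Lax}, and the congruence modulo $8$ in Theorem \ref{Remove} is the one in the crossing rule of Friedland, Robbin and Sylvester \cite{FRS}. Part (i) builds on these ideas, and we claim no priority for its real symmetric ingredients.

The closest work to (ii) is that of Breiding, Kozhasov and Lerario \cite{BKL}, who found the total volume of the set of real symmetric matrices with a repeated eigenvalue, and that of Swartzberg et al.\ \cite{SKWGG}, who found the density of losses of rank for unstructured complex Gaussian fields. A squared density law for real symmetric matrices was derived on physical grounds by Wilkinson and Austin \cite{WA}. We know of no earlier proof of such a law for a pair with a prescribed index.

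The paper is arranged as follows. Section \ref{SecLoops} deals with loops. Section \ref{SecVol} gives the volume of the degenerate sets and the expected number of degenerate points. Section \ref{SecSingle} treats a single pair of singular values.

\section{Loops, conical points of any multiplicity, stability.}\label{SecLoops}

Let $L:[0,1]\to\Reg$ be a continuous loop. By Lemma \ref{Cover} it has a continuous Takagi factor $U(t)$, and
\[
U(1)=U(0)\diag(d_1,\dots,d_n),\qquad d_k=\pm1 .
\]
The signs do not depend on the choice of $U(0)$. We define the \emph{index} $\iota(L)\in\Z_2^{n-1}\times\Z$ by
\[
(-1)^{\iota_j}=d_1\cdots d_j\quad(j<n),\qquad \iota_n=\text{winding number of }\det L .
\]
Since $\det L=(\det U)^2\det S$, we also have $(-1)^{\iota_n}=d_1\cdots d_n$. So the index determines all the signs. The next lemma is the result of \cite{LBY} mentioned above, in the coordinates that we need.

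\begin{lem}\label{Pi1}
The set $\Reg$ is path connected. The index is additive and homotopy invariant, and a loop is contractible in $\Reg$ if and only if its index is zero.
\end{lem}
\begin{proof}
Everything but the last ``if'' is immediate from Lemma \ref{Cover}. If $\iota(L)=0$, then $U(t)$ is a closed loop whose determinant has winding number zero. Such a loop is contractible in $U(n)$, and $\Ch$ is convex.
\end{proof}

Next we describe a neighborhood of an arbitrary matrix $A_0=U_0S_0U_0^T$, where
\begin{equation}\label{S0}
S_0=\diag(s_1I_{m_1},\dots,s_qI_{m_q},0_{m_0}),\qquad s_1>\dots>s_q>0,\quad m_0\ge0 .
\end{equation}
Let $\mathcal N$ be the space of matrices $B=\diag(B_1,\dots,B_q,B_0)$ with these block sizes, where $B_1,\dots,B_q$ are real symmetric and $B_0$ is complex symmetric. Let $\mathcal X$ be the space of skew-Hermitian matrices whose diagonal blocks of sizes $m_1,\dots,m_q$ are purely imaginary and whose diagonal block of size $m_0$ is zero. We call $B_a$, $a\ge1$, regular if its eigenvalues are simple, and $B_0$ regular if its singular values are distinct and positive.

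\begin{lem}\label{Chart}
The map $\Phi(X,B)=U_0e^X(S_0+B)(U_0e^X)^T$ is a diffeomorphism from a product of small balls about $0$ in $\mathcal X\times\mathcal N$ onto a neighborhood of $A_0$. The matrix $\Phi(X,B)$ is regular if and only if all blocks of $B$ are. Each $\Sigma_j^\circ$ is a submanifold of codimension $2$, and the other degenerate matrices form finitely many submanifolds of codimension at least $4$.
\end{lem}
\begin{proof}
By the computation \eqref{Diff}, $X\mapsto XS_0+S_0X^T$ is a bijection of $\mathcal X$ onto the orthogonal complement of $\mathcal N$ in $\Sym$. So the inverse function theorem applies.

For small $B$, the singular values of $\Phi(X,B)$ are, in order, the eigenvalues of the matrices $s_aI+B_a$ and the singular values of $B_0$. A Takagi factor is $U_0e^X\diag(Q_1,\dots,Q_q,Q_0)$, where $Q_a$ is an ordered orthogonal eigenvector matrix of $B_a$ and $Q_0$ is a Takagi factor of $B_0$.

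In particular, $\Phi(X,B)$ has the same multiplicities as $A_0$ exactly when $B_1,\dots,B_q$ are scalar and $B_0=0$. This condition has codimension $\sum_{a\ge1}\big(\binom{m_a+1}2-1\big)+m_0(m_0+1)$, which gives the last claim.
\end{proof}

Let $A$ be continuous near $\xi\in\R^2$ and regular in a punctured neighborhood of $\xi$. The signs and the index $\iota(A,\xi)$ at $\xi$ are those of a small counterclockwise circle about $\xi$. We call a degenerate point $\xi$ \emph{conical} if $A$ is differentiable at $\xi$ and, for some $c>0$ and all $z$ near $\xi$,
\[
\sigma_j(A(z))-\sigma_{j+1}(A(z))\ge c|z-\xi|,\qquad j=1,\dots,n .
\]
The multiplicities of $A(\xi)$ are not restricted. A conical point with $A(\xi)\in\Sigma_j^\circ$ is called \emph{generic of type $j$}; these are the points considered in \cite{DPP}.

\begin{thm}\label{Conical}
Let $\xi$ be a conical point, and let $A_0=A(\xi)$ have the multiplicities in \eqref{S0}.
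\begin{itemize}
\item[(i)] Let $\varepsilon_1,\dots,\varepsilon_m$ be the signs of the consecutive columns that belong to a positive singular value of multiplicity $m$. Then $\varepsilon_k=\varepsilon_{m+1-k}$ for all $k$. If $m$ is even, then $\varepsilon_1\cdots\varepsilon_{m/2}=(-1)^{m/2}$. If $m$ is odd, the middle sign is $+1$.
\item[(ii)] Each of the last $m_0$ columns changes sign, and $\iota_n\in\{-m_0,-m_0+2,\dots,m_0\}$.
\item[(iii)] For every degenerate $A_0$, every choice of signs and of $\iota_n$ allowed by (i) and (ii) occurs at a conical point of an affine function with $A(\xi)=A_0$.
\end{itemize}
\end{thm}
\begin{proof}
Write $A=\Phi(X,B)$, and use polar coordinates $(r,\theta)$ about $\xi$. Then $B=rP(\theta)+o(r)$ uniformly in $\theta$, where $P=\diag(P_1,\dots,P_q,P_0)$ is linear in $(\cos\theta,\sin\theta)$. Eigenvalues and singular values are Lipschitz functions. Hence $\xi$ is conical if and only if all blocks of $P(\theta)$ are regular for all $\theta$. In that case, for small $r$, the loops
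\begin{equation}\label{Homot}
\Phi\big(tX,\ tB+(1-t)rP\big),\qquad 0\le t\le1,
\end{equation}
stay in $\Reg$. So we may compute the index from the blocks of $P$. Note that $P(\theta+\pi)=-P(\theta)$.

(i) Let $Q(\theta)$, $\theta\in\R$, be a continuous ordered orthogonal eigenvector matrix of $P_a(\theta)$. A change of sign reverses the order of the eigenvalues, so
\begin{equation}\label{Half}
Q(\theta+\pi)=Q(\theta)R,\qquad Re_k=\eta_ke_{m+1-k},
\end{equation}
with constant signs $\eta_k$. Thus $Q(2\pi)=Q(0)R^2$ and $\varepsilon_k=\eta_k\eta_{m+1-k}$. Since $\det Q$ is constant, $\det R=1$, that is, $\eta_1\cdots\eta_m=(-1)^{\lfloor m/2\rfloor}$. This proves (i).

(ii) If $Q(\theta)$ is a continuous Takagi factor of $P_0(\theta)$, then $iQ(\theta)$ is one of $-P_0(\theta)$. So $Q(\theta+\pi)=iQ(\theta)D$ with a constant diagonal sign matrix $D$, and $Q(2\pi)=-Q(0)$. Further, $\iota_n$ is the winding number of $\det P_0$. This determinant is a product of $m_0$ complex linear forms in $(\cos\theta,\sin\theta)$. None of them vanishes, so each has winding number $\pm1$.

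(iii) We take $A=\Phi(0,rP(\theta))$ and choose the blocks separately. For $P_0$ we take $\diag(ke^{\pm i\theta})_{k=1}^{m_0}$, with suitable signs in the exponents.

For a real block of size $m$ we take $\Lambda\cos\theta+J\sin\theta$. Here $J$ has ones next to the diagonal and zeros elsewhere, and $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ has distinct entries, the $k$-th largest being in position $\tau(k)$. The block is either diagonal with distinct entries or unreduced tridiagonal, so it is regular. For $0<\theta<\pi$, an eigenvector $v$ with eigenvalue $\lambda$ satisfies
\[
v_1\ne0,\qquad v_l=v_1\,\chi_{l-1}(\lambda)/\sin^{l-1}\theta,
\]
where $\chi_{l-1}$ is the monic characteristic polynomial of the leading submatrix of order $l-1$. Choose $Q$ with positive first row on $(0,\pi)$, and let $l=\tau(k)$. Column $k$ of $Q(0)$ is then $e_l$ times the sign of $\prod_{i<l}(\lambda_l-\lambda_i)$. Column $m+1-k$ of $Q(\pi)$ is $e_l$ times the sign of $\prod_{i<l}(\lambda_i-\lambda_l)$. Therefore
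\[
\eta_{m+1-k}=(-1)^{\tau(k)-1},\qquad \varepsilon_k=(-1)^{\tau(k)+\tau(m+1-k)} .
\]
Suppose that the desired pattern is negative on $b$ of the pairs $\{k,m+1-k\}$. On each of them let $\tau$ take one odd and one even value. There remain $\lceil m/2\rceil-b$ odd values and $\lfloor m/2\rfloor-b$ even values. If $m$ is even, both numbers are even by (i). If $m$ is odd, exactly one is odd, and we give one value of that kind to the middle index. In both cases, the values left over can be grouped in pairs of equal parity, which completes the choice of $\tau$.
\end{proof}

\begin{rems}\label{RemGen}$\,$
\begin{itemize}
\item[(i)] A generic point of type $j<n$ has index $e_j$, and one of type $n$ has index $\pm e_n$. These are the sign rules of \cite[Theorem 2.6]{DPP}. At a positive triple singular value, the patterns are $(+,+,+)$ and $(-,+,-)$. At a quadruple one, either all four columns change sign or none does.
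\item[(ii)] In the chart $\Phi$, the set $\Sigma_j^\circ$ is the zero set of the traceless part of a $2\times2$ block, or of the $1\times1$ block $B_0$. So the first paragraph of the proof shows that a point is generic of type $j$ exactly when $A$ meets $\Sigma_j^\circ$ transversally there.
\end{itemize}
\end{rems}

We can now state the general loop theorem. Let $\Gamma$ be a piecewise smooth, counterclockwise, simple closed curve, and let $\Omega$ be the closed region that it bounds. An \emph{extension} of $L:\Gamma\to\Reg$ is a continuous $A:\Omega\to\Sym$ that equals $L$ on $\Gamma$.

\begin{thm}\label{Loop}
Let $L:\Gamma\to\Reg$ be continuous, with index $\iota$.
\begin{itemize}
\item[(a)] For each $j$, every extension of $L$ meets $\Sigma_j$ if and only if $\iota_j\ne0$.
\item[(b)] Let $\xi_1,\dots,\xi_k$ be distinct interior points of $\Omega$. Let $F_i$ be an $\Sym$-valued function, continuous near $\xi_i$ and regular away from $\xi_i$. There is an extension that equals $F_i$ near each $\xi_i$ and is regular at all other points if and only if $\sum_i\iota(F_i,\xi_i)=\iota$.
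\item[(c)] Let $N_1,\dots,N_n\ge0$ be integers. There is an extension whose degenerate points are all generic, $N_j$ of them of type $j$, if and only if
\[
N_j\equiv\iota_j\pmod2\quad(j=1,\dots,n)\qquad\text{and}\qquad N_n\ge|\iota_n| .
\]
\end{itemize}
\end{thm}
\begin{proof}
(b) Remove small disjoint discs about the $\xi_i$, and join their boundaries to $\Gamma$ by disjoint arcs. Since $\Reg$ is path connected, the given data can be continued along the arcs with values in $\Reg$. Cutting along the arcs leaves a topological disc. Each arc is traversed once in each direction, so the boundary loop of this disc has index $\iota-\sum_i\iota(F_i,\xi_i)$, whatever the values on the arcs. By Lemma \ref{Pi1}, the loop can be filled in within $\Reg$ exactly when this index is zero.

(c) This follows from (b), Remark \ref{RemGen}(i) and Theorem \ref{Conical}(iii).

(a) If $\iota_j=0$, then (c) gives an extension with $N_j=0$. Conversely, let $A$ be an extension that avoids $\Sigma_j$. If $j=n$, then $\det A$ has no zero in $\Omega$, so $\iota_n=0$. If $j<n$, consider as in \cite{DPP} the real symmetric matrix
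\[
M=\begin{bmatrix}\Real A&\Img A\\ \Img A&-\Real A\end{bmatrix}.
\]
Its eigenvalues are $\pm\sigma_k$, and the $k$-th column $u_k$ of $U$ gives the eigenvector $(\Real u_k,\Img u_k)$ for $\sigma_k$. As $\sigma_j>\sigma_{j+1}$ on $\Omega$, the invariant subspaces of the $j$ largest eigenvalues form a real vector bundle over $\Omega$. This bundle is orientable, since $\Omega$ is contractible. Along $\Gamma$, the vectors $u_1,\dots,u_j$ give a continuous frame of it, which must return with the same orientation. Hence $d_1\cdots d_j=1$.
\end{proof}

\begin{rem}
Part (a) assumes nothing about the degenerate set inside $\Omega$. It also shows that no test based on the values of $A$ along $\Gamma$ can detect more types of degeneracy than the index does. The signs alone detect fewer. For $A=\diag(3,(x+iy)^2)$ on the unit circle no column changes sign, but $\iota_2=2$ forces a loss of rank.
\end{rem}

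A point of index zero can be erased by (b), but the change may have to be large. We call $\xi$ \emph{removable} if, on some closed disc about $\xi$, the function $A$ is a uniform limit of continuous functions with values in $\Reg$.

\begin{thm}\label{Remove}
A conical point is removable if and only if no column changes sign there (so that $m_0=0$) and each of $m_1,\dots,m_q$ is congruent to $0$, $1$ or $7$ modulo $8$.
\end{thm}
\begin{proof}
We first show that $\xi$ is removable if and only if each loop $P_a$ is contractible through regular blocks. Suppose that $\Phi(\tilde X,\tilde B)$ is regular and close enough to $A$ on a small disc of radius $r$. Each block of $\tilde B$ is regular on the disc, and on the boundary it is homotopic to $rP_a$ by \eqref{Homot}. So $P_a$ is contractible. Conversely, fix a contraction of $P$, and redefine $B$ on the disc of radius $r$. On an outer annulus use the homotopy $tB+(1-t)rP$, and inside it use $r$ times the contraction. This removes the degeneracy and changes $A$ by $O(r)$.

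A contractible loop has no sign changes, so we may assume that there are none. Then $m_0=0$ and no $m_a$ equals $2$. Blocks of size $1$ give no condition. For a block of size $m\ge3$, choose $Q$ in \eqref{Half} with values in $SO(m)$. The ordered eigendecomposition is a covering of the set of regular blocks, so $P_a$ is contractible if and only if the closed loop $Q$ is.

Lift $Q$ to the simply connected group $\mathrm{Spin}(m)$. Then $\tilde Q(\theta+\pi)=\tilde Q(\theta)\tilde R$ for a lift $\tilde R$ of $R$, and $Q$ is contractible if and only if $\tilde R^2=1$. Since $R^2=I$ and $\det R=1$, the matrix $R$ is a product of rotations by $\pi$ in $\ell$ mutually orthogonal planes. Their lifts commute, and each has square $-1$. Hence $\tilde R^2=(-1)^\ell$. Finally, $m=4\ell+\tr R$, and $\tr R\in\{0,\pm1\}$ because $R$ is antidiagonal. So $\ell$ is even exactly when $m\equiv0,\pm1\pmod8$.
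\end{proof}

For example, a conical triple point with signs $(+,+,+)$ is seen by no loop, and yet every small perturbation has a degenerate point nearby.

\section{Volume of the degenerate sets, expected number of degeneracies.}\label{SecVol}

The cone $\Ch$ has the walls $W_j=\{\sigma\in\overline\Ch:\sigma_j=\sigma_{j+1}\}$. Their inner unit normals are $\nu_j=(e_j-e_{j+1})/\sqrt2$ for $j<n$, and $\nu_n=e_n$. The density \eqref{Dens} vanishes on the walls, and we define measures $\mu_j$ and numbers $V_j$ by
\[
d\mu_j=\partial_{\nu_j}p\dvol\quad\text{on }W_j,\qquad V_j=\mu_j(W_j).
\]
Each $\sigma\in\Ch$ is uniquely $\sigma'+t\nu_j$, with $\sigma'\in W_j$ and $t=t_j(\sigma)>0$. We have
\begin{equation}\label{Dom}
p(\sigma'+t\nu_j)\le t\,\partial_{\nu_j}p(\sigma'),
\end{equation}
and the ratio of the two sides tends to $1$ as $t\to0$. Indeed, one linear factor of $h$ is a multiple of $t$. The other factors that depend on $t$ combine in pairs into positive expressions $a^2-b^2t^2$, and $|\sigma|^2=|\sigma'|^2+t^2$.

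The next result is a quantitative form of the codimension count in \cite[Theorem 2.1]{DPP}. We write $\gamma$ for the standard Gaussian density on $\Sym$.

\begin{thm}\label{Vol}
We have $\int_{\Sigma_j^\circ}\gamma\dvol=V_j/(2\pi)$. Equivalently, within the unit ball of $\Sym$, the volume of $\Sigma_j$ is $V_j$ times that of a linear subspace of codimension $2$. Moreover,
\[
V_1+\dots+V_{n-1}=n(n-1),\qquad V_n=n .
\]
\end{thm}
\begin{proof}
The distance from $A\in\Reg$ to $\Sigma_j$ is $t_j(\sigma(A))$. The lower bound is Mirsky's inequality $|\sigma(A)-\sigma(A')|\le\|A-A'\|_F$ (see \cite{HJ}), and it is attained at $A'=U\diag(\sigma')U^T$. Let $\psi\ge0$ be continuous on $\overline\Ch$, with compact support disjoint from the other walls. Near the support of $\psi\circ\sigma$, the set $\Sigma_j$ is a submanifold of codimension $2$. Integration over a thin tube gives
\[
\int_{\Sigma_j^\circ}(\psi\circ\sigma)\gamma\dvol=\lim_{\delta\to0}\frac1{\pi\delta^2}\int_{\Ch\cap\{t_j<\delta\}}\psi p\,d\sigma=\frac1{2\pi}\int\psi\,d\mu_j .
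\]
Letting $\psi$ increase to $1$ off the other walls proves the first claim. The second follows because $\Sigma_j$ is a cone, and $\gamma$ has integral $1/(2\pi)$ on a subspace of codimension $2$.

The polynomial $h$ is harmonic. Indeed, $\Delta h$ is alternating and odd in each variable, so it is divisible by $h$, and its degree is lower. Since $h$ is homogeneous of degree $n^2$, we get
\begin{equation}\label{Lap}
\Delta p=(|\sigma|^2-n-2n^2)\,p .
\end{equation}
Now $\E|\sigma|^2=\dim\Sym=n^2+n$, so the divergence theorem gives
\[
V_1+\dots+V_n=-\int_\Ch\Delta p\,d\sigma=n^2 .
\]
Finally, the $\lambda_i=\sigma_i^2$ have a density proportional to $\prod_{i<k}(\lambda_i-\lambda_k)e^{-\sum\lambda_i/2}$. Translating all $\lambda_i$ by $\delta^2$ shows that $\Prob(\sigma_n>\delta)=e^{-n\delta^2/2}$. By \eqref{Dom} and dominated convergence, $\Prob(\sigma_n<\delta)=V_n\delta^2/2+o(\delta^2)$. So $V_n=n$.
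\end{proof}

\begin{rem}
For real symmetric matrices, the same argument applies with the Vandermonde determinant in place of $h$, and it returns the degree $\binom n2$. This is a short proof of \cite[Theorem 1.1]{BKL}, which was obtained there from the second moment of a characteristic polynomial.
\end{rem}

As in \cite[Theorem 1.2]{BKL}, volumes turn into expected counts.

\begin{thm}\label{KR}
Let $O\subset\R^2$ be open and let $f:O\to\R^m\setminus\{0\}$ be smooth. Let $A(z)=\sum_kf_k(z)A_k$, with independent standard Gaussian $A_k\in\Sym$. Almost surely, all degenerate points of $A$ are generic. The number $N_j$ of points of type $j$ in a Borel set $\Omega\subset O$ satisfies
\[
\E N_j=\frac{V_j}{2\pi}\int_\Omega\sqrt{\det G(z)}\,dz,\qquad G=(D\hat f)^TD\hat f,\quad \hat f=f/|f| .
\]
\end{thm}
\begin{proof}
The $\Sigma_j$ are cones, so we may assume that $|f|=1$. The map $(z,A_1,\dots,A_m)\mapsto A(z)$ is a submersion. By the parametric transversality theorem, $A$ is almost surely transversal to all the submanifolds in Lemma \ref{Chart}. It then misses those of codimension at least $4$, and Remark \ref{RemGen}(ii) gives the first claim.

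Let $\Pi_Y$ be the orthogonal projection onto the normal plane of $\Sigma_j^\circ$ at $Y$. The Kac--Rice formula (see \cite{St}) reads
\[
\E N_j=\int_\Omega\int_{\Sigma_j^\circ}\E\big[\,|\det\Pi_YDA(z)|\ \big|\ A(z)=Y\big]\,\gamma(Y)\dvol(Y)\,dz .
\]
In our finite dimensional setting, it is the coarea formula for the two projections of the manifold $\{(z,A_1,\dots,A_m):A(z)\in\Sigma_j^\circ\}$. Since $|f|=1$, the derivative $DA(z)$ is independent of $A(z)$. In an orthonormal basis of the normal plane, $\Pi_YDA(z)$ has the law of $\Xi\,G^{1/2}$, where $\Xi$ is a $2\times2$ standard Gaussian matrix. Now use $\E|\det\Xi|=\sqrt{\pi/2}\,\sqrt{2/\pi}=1$ and Theorem \ref{Vol}.
\end{proof}

\begin{cor}\label{Counts}
For the model \eqref{Model}, the expected number of points of type $j$ per unit area is $V_j/(4\pi)$. On $\Omega_0$, for every $n\ge2$,
\[
\E(N_1+\dots+N_{n-1})=\frac\pi2\,n(n-1),\qquad \E N_n=\frac\pi2\,n .
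\]
Further, divide $\Omega_0$ into squares of side $\pi/k$. Let $\hat N_j(k)$ be the number of squares around which an odd number of the first $j$ columns change sign. Almost surely, $\hat N_j(k)\le N_j$ for all $k$, with equality for all large $k$.
\end{cor}
\begin{proof}
Here $G=\frac12I$, and $\Omega_0$ has area $2\pi^2$. Almost surely, the degenerate points in $\Omega_0$ are generic and finite in number, and none lies on a grid line, since the grid lines form a null set. The inequality follows from Theorem \ref{Loop}(a). By Theorem \ref{Loop}(c), equality holds once each square contains at most one degenerate point.
\end{proof}

\section{Density of degeneracies for a given pair.}\label{SecSingle}

We now find the size of each $V_j$, writing $V_j^{(n)}$ when the dimension varies. For $\kappa\in[0,1]$, define $\zeta(\kappa)\in[0,2]$ and $v(\kappa)$ by
\[
\frac1\pi\int_{\zeta(\kappa)}^2\sqrt{4-s^2}\,ds=\kappa,\qquad v(\kappa)=\frac{4-\zeta(\kappa)^2}3 .
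\]
The function $\zeta$ is continuous and strictly decreasing. For the model \eqref{Model}, the quarter-circle density and its quantiles, as used in \cite{DPP}, are
\[
\rho(s)=\frac{\sqrt2}\pi\sqrt{n-s^2/8},\qquad s_j=\sqrt{2n}\,\zeta(j/n).
\]

\begin{thm}\label{Single}
If $n\to\infty$ and $j/n\to\kappa\in(0,1)$, then $V_j^{(n)}/n\to v(\kappa)$. Consequently, for the model \eqref{Model} and such $j$, the expected number per unit area of points with $\sigma_j=\sigma_{j+1}$ is
\[
(1+o(1))\,\frac\pi6\,\rho(s_j)^2 .
\]
\end{thm}

We first prove this on average over $j$, and then remove the average by two monotonicity properties.

By \eqref{Dens}, the $\lambda_i=\sigma_i^2$ are distributed as the squared singular values of a real $n\times(n+1)$ standard Gaussian matrix \cite{Mu}. So the empirical law of the $\sigma_i/\sqrt n$ tends in probability to $\frac1\pi\sqrt{4-s^2}\,ds$ on $[0,2]$ \cite{MP}. Also, $\Prob(\sigma_1>\sqrt n+\sqrt{n+1}+t)\le e^{-t^2/2}$ \cite{DS}. It follows that
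\begin{equation}\label{Rigid}
\max_j|\sigma_j/\sqrt n-\zeta(j/n)|\to0\quad\text{in probability},
\end{equation}
and that $M_k=\frac1n\sum_i(\lambda_i/n)^k$ tends in every $L^r$, $r<\infty$, to the Catalan number $c_k=\int_0^1\zeta^{2k}d\kappa$.

\begin{lem}\label{Level}
For each fixed integer $k\ge0$, uniformly in $1\le j<n$,
\[
\frac1{V_j}\int(\sigma_j^2/n)^k\,d\mu_j=\zeta(j/n)^{2k}+o(1).
\]
\end{lem}
\begin{proof}
On the convex set $W_j$, the probability measure $\bar\mu_j=\mu_j/V_j$ has a density equal to $e^{-|\sigma|^2/2}$ times a product of nonnegative linear forms. This product is log-concave, so Gaussian concentration holds for $1$-Lipschitz functions \cite{BL}. If $a_j$ is the mean of $\sigma_j$ under $\bar\mu_j$, this says that
\begin{equation}\label{Conc}
\bar\mu_j(|\sigma_j-a_j|>t)\le2e^{-t^2/2}.
\end{equation}
It thus suffices to show that $a_j/\sqrt n-\zeta(j/n)\to0$ uniformly.

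Fix $\eta>0$, and let $I_j$ be the interval of radius $\eta\sqrt n$ about $\sqrt n\,\zeta(j/n)$. By \eqref{Rigid}, for large $n$ and all $j<n$, the event $\sigma_j,\sigma_{j+1}\in I_j$ has probability at least $1/2$ under $p$. On this event, $\sigma_j'\in I_j$ and $t_j^2\le2\eta^2n$. So \eqref{Dom} gives $1/2\le\eta^2n\,\mu_j(\sigma_j\in I_j)$. Since $V_j\le n^2$, for large $n$ we get
\[
\bar\mu_j(\sigma_j\in I_j)\ge\frac1{2\eta^2n^3}>2e^{-\eta^2n/2}.
\]
By \eqref{Conc}, the distance from $a_j$ to $I_j$ is at most $\eta\sqrt n$.
\end{proof}

\begin{lem}\label{Average}
The measures $n^{-2}\sum_{j<n}V_j^{(n)}\delta_{j/n}$ converge weakly to $v(\kappa)\,d\kappa$ on $[0,1]$.
\end{lem}
\begin{proof}
Fix $k\ge1$, and put $g(\lambda)=(\lambda/n)^k$ and $F_i=Z_n^{-1}g(\sigma_i^2)e^{-|\sigma|^2/2}$. Apply the divergence theorem on $\Ch$ to the field with components $F_i\,\partial_ih-h\,\partial_iF_i$. On $W_j$ we have $h=0$ and $\nabla h=(\partial_{\nu_j}h)\nu_j$. Also $F_j=F_{j+1}$ on $W_j$ for $j<n$, and $F_n=0$ on $W_n$. Hence
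\begin{equation}\label{Green}
\sum_{j<n}\int g(\sigma_j^2)\,d\mu_j=\E\sum_i\big[4\lambda g''+(2-4\lambda)g'+(\lambda-1)g\big](\lambda_i)-\E\sum_ig(\lambda_i)\frac{\partial_i^2h}h .
\end{equation}
The first expectation is $n^2\,\E M_{k+1}+O(n)$. For the second, differentiation gives
\[
\frac{\partial_i^2h}h=\sum_{l\ne i}\frac6{\lambda_i-\lambda_l}+\sum_{\substack{l<m\\ l,m\ne i}}\frac{8\lambda_i}{(\lambda_i-\lambda_l)(\lambda_i-\lambda_m)} .
\]
In terms of divided differences, therefore,
\[
\sum_ig(\lambda_i)\frac{\partial_i^2h}h=6\sum_{i<l}g[\lambda_i,\lambda_l]+8\sum_{i<l<m}(\lambda g)[\lambda_i,\lambda_l,\lambda_m],
\]
where
\[
g[\lambda_i,\lambda_l]=n^{-k}\!\!\sum_{a+b=k-1}\!\!\lambda_i^a\lambda_l^b,\qquad
(\lambda g)[\lambda_i,\lambda_l,\lambda_m]=n^{-k}\!\!\sum_{a+b+d=k-1}\!\!\lambda_i^a\lambda_l^b\lambda_m^d .
\]
The sum over pairs has expectation $O(n)$. Allowing repeated indices in the sum over triples also changes its expectation by $O(n)$. So the second expectation in \eqref{Green} is
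\[
\tfrac43\,n^2\sum_{a+b+d=k-1}\E[M_aM_bM_d]+O(n).
\]
The generating function $c(t)=\sum c_kt^k$ satisfies $tc^2=c-1$, hence $tc^3=c^2-c$. Thus $\sum_{a+b+d=k-1}c_ac_bc_d=c_{k+1}-c_k$. Using Lemma \ref{Level} on the left of \eqref{Green}, we obtain
\[
\frac1{n^2}\sum_{j<n}V_j\,\zeta(j/n)^{2k}\ \to\ c_{k+1}-\frac43(c_{k+1}-c_k)=\frac{4c_k-c_{k+1}}3=\int_0^1\zeta^{2k}v\,d\kappa .
\]
For $k=0$ the same limit holds by Theorem \ref{Vol}. Polynomials in $\zeta^2$ are dense in $C[0,1]$, and the lemma follows.
\end{proof}

The proof of the next lemma adapts the comparison of gaps known for Dyson's Brownian motion \cite{Ts,AH}. We use it for two different diffusions, one in the variables $\sigma_i$ and one in the variables $\log\sigma_i$. Put $T_j^{(n)}=\int\sigma_j^2\,d\mu_j$.

\begin{lem}\label{Mono}
For $1\le j<n$, we have $V_j^{(n)}\le V_{j+1}^{(n+1)}$ and $T_j^{(n)}\le T_j^{(n+1)}$.
\end{lem}
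\begin{proof}
The condition $\sigma_j-\sigma_{j+1}<\delta$ means $t_j<\delta/\sqrt2$. The condition $\log(\sigma_j/\sigma_{j+1})<\delta$ means $t_j<\sqrt2\,\sigma_j'\tanh(\delta/2)$. By \eqref{Dom} and dominated convergence,
\begin{equation}\label{Small}
V_j=\lim_{\delta\to0}\frac4{\delta^2}\Prob(\sigma_j-\sigma_{j+1}<\delta),\qquad
T_j=\lim_{\delta\to0}\frac4{\delta^2}\Prob\Big(\log\frac{\sigma_j}{\sigma_{j+1}}<\delta\Big).
\end{equation}
So it suffices to compare these gaps in distribution. We use two general facts.

First, let $\varphi$ be a smooth positive probability density on an open convex set. Assume that $\varphi$ tends to $0$ at the boundary and at infinity, and that $\Delta\varphi/\varphi$ is bounded below. Consider
\begin{equation}\label{SDE}
dY=\nabla\log\varphi(Y)\,dt+\sqrt2\,d\beta,
\end{equation}
with $\beta$ a standard Brownian motion. The generator sends $-\log\varphi$ to $-\Delta\varphi/\varphi$, which is bounded above. By Khasminskii's test, $Y$ never leaves the set \cite{Kh}. This diffusion is elliptic and reversible for $\varphi$, so its law tends to $\varphi$ as $t\to\infty$.

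Second, let $b$ be a smooth vector field on an open convex set, with $\partial b_i/\partial w_l\ge0$ for $l\ne i$. Let $w,\tilde w$ be continuous paths in this set with $w(0)=\tilde w(0)$ and
\[
\frac d{dt}(w-\tilde w)=b(w)-b(\tilde w)+e(t),
\]
where $e$ is continuous with nonnegative components. Then $\tilde w\le w$ componentwise. Indeed, $b(w)-b(\tilde w)=K(t)(w-\tilde w)$, where the matrix $K(t)$ is continuous with nonnegative off-diagonal entries, and so has a nonnegative propagator.

\smallbreak
\noindent\underline{Adding a largest singular value}. Take $\varphi=p$, which is admissible by \eqref{Lap}. In the coordinates $w_i=\sigma_i-\sigma_{i+1}$ for $i<n$ and $w_n=\sigma_n$, the drift of \eqref{SDE} is
\begin{align*}
b_i&=\frac2{w_i}-w_i-\frac{w_i}{\sigma_i\sigma_{i+1}}-\sum_{k\ne i,i+1}\ \sum_\pm\frac{w_i}{(\sigma_i\pm\sigma_k)(\sigma_{i+1}\pm\sigma_k)}\qquad(i<n),\\
b_n&=\frac1{w_n}-w_n-\sum_{k\ne n}\frac{2w_n}{(\sigma_k-\sigma_n)(\sigma_k+\sigma_n)} .
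\end{align*}
Every denominator is a product of linear forms in $w$ with nonnegative coefficients. Hence $\partial b_i/\partial w_l\ge0$ for $l\ne i$.

Run also the diffusion of dimension $n+1$, with coordinates $\tilde\sigma_0>\tilde\sigma_1>\dots>\tilde\sigma_n$. For the labels $1,\dots,n$, use the same initial values and the same Brownian motions. The drift of $(\tilde w_1,\dots,\tilde w_n)$ is $b(\tilde w)$ plus the terms with $k=0$, which are negative. So $\tilde w_j\le w_j$ at all times. In the usual labeling, $\tilde w_j$ is gap number $j+1$. Letting $t\to\infty$ and using \eqref{Small} gives the first inequality.

\smallbreak
\noindent\underline{Adding a smallest singular value}. Let $\varphi$ be the density of $y_i=\log\sigma_i$ on $\{y_1>\dots>y_n\}$. It is a constant times $\det(e^{2ky_i})_{i,k=1}^n\,e^{-\sum\lambda_i/2}$, where $\lambda_i=e^{2y_i}$. Hence
\[
\Delta\varphi/\varphi=4\sum_{k=1}^nk^2+\sum_i\big(\lambda_i^2-(4n+2)\lambda_i\big),
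\]
and $\varphi$ is admissible. The drift of $y_i$ is $2-\lambda_i+\sum_{k\ne i}(1+\coth(y_i-y_k))$. In the coordinates $w_0=-y_1$ and $w_i=y_i-y_{i+1}$ for $1\le i<n$, it becomes
\begin{align*}
b_0&=\lambda_1-2-\sum_{k\ne1}\big(1+\coth(y_1-y_k)\big),\\
b_i&=2\coth w_i-\lambda_i(1-e^{-2w_i})-\sum_{k\ne i,i+1}\frac{\sinh w_i}{\sinh(y_i-y_k)\sinh(y_{i+1}-y_k)} .
\end{align*}
Since $\lambda_i=e^{-2(w_0+\dots+w_{i-1})}$, we again have $\partial b_i/\partial w_l\ge0$ for $l\ne i$. Couple as before with the diffusion of dimension $n+1$, now labeled $\tilde y_1>\dots>\tilde y_{n+1}$. The extra terms are those with $k=n+1$, and they are negative. So $\tilde w_j\le w_j$, and \eqref{Small} gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Single}]
Let $r_j^{(n)}=T_j^{(n)}/V_j^{(n)}$. By Lemma \ref{Level}, $r_j^{(n)}=n(\zeta(j/n)^2+o(1))$ uniformly in $j<n$. Fix $0<\epsilon<\min(\kappa,1-\kappa)$, and let $K=\lfloor\epsilon n\rfloor$. For large $n$ and $0\le a\le K$, we apply the first inequality of Lemma \ref{Mono} $a$ times and the second $K-a$ times, on each side:
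\[
\frac{r_{j-a}^{(n-K)}}{r_{j-a}^{(n-a)}}\,V_{j-a}^{(n-K)}\le V_{j-a}^{(n-a)}\le V_j^{(n)}\le V_{j+a}^{(n+a)}\le\frac{r_{j+a}^{(n+K)}}{r_{j+a}^{(n+a)}}\,V_{j+a}^{(n+K)} .
\]
The function $\zeta$ is continuous and $\zeta(\kappa)>0$. So for large $n$ both fractions are within $\omega(\epsilon)$ of $1$, uniformly in $a$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$. Now average over $a$. By Lemma \ref{Average},
\[
\frac1{n(K+1)}\sum_{a=0}^KV_{j\pm a}^{(n\pm K)}\ \to\ \frac{(1\pm\epsilon)^2}\epsilon\left|\int_{\kappa/(1\pm\epsilon)}^{(\kappa\pm\epsilon)/(1\pm\epsilon)}v(s)\,ds\right| .
\]
For either sign, the right side tends to $v(\kappa)$ as $\epsilon\to0$. Hence $V_j^{(n)}/n\to v(\kappa)$. The last claim follows from Corollary \ref{Counts}, because $nv(j/n)/(4\pi)=\frac\pi6\rho(s_j)^2$.
\end{proof}

\begin{rem}
Losses of rank obey the same power law as a single pair, but with another constant. Their density is exactly $n/(4\pi)=\frac\pi8\rho(0)^2$, which is three quarters of the value that the bulk formula would give at $s=0$.
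\end{rem}

\section{Conclusions}

The sign changes of the Takagi vectors and the winding number of the determinant carry everything that a regular loop can say about which types of degeneracy occur inside it. At conical points of any multiplicity, we found all sign patterns and all cases in which a small perturbation removes the point. For the Gaussian model \eqref{Model}, the power laws observed in \cite{DPP} hold for the expected counts, with constant $\pi/2$ in both cases, and the squared density law holds for each pair in the bulk. We have not treated single pairs with $j/n\to0$ or $j/n\to1$, fluctuations of the counts, or non-Gaussian ensembles.

\begin{thebibliography}{99}

\bibitem{AH} A.~Aggarwal and J.~Huang, \emph{Edge rigidity of Dyson Brownian motion with general initial data}, arXiv:2308.04236.

\bibitem{BL} S.~G.~Bobkov and M.~Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. 10 (2000), 1028--1052.

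\bibitem{BKL} P.~Breiding, K.~Kozhasov and A.~Lerario, \emph{On the geometry of the set of symmetric matrices with repeated eigenvalues}, Arnold Math. J. 4 (2018); arXiv:1807.04530.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.

\bibitem{DPP} L.~Dieci, A.~Papini and A.~Pugliese, \emph{Takagi factorization of matrices depending on parameters and locating degeneracies of singular values}, arXiv:2110.15918.

\bibitem{DP09} L.~Dieci and A.~Pugliese, \emph{Two-parameter SVD: coalescing singular values and periodicity}, SIAM J. Matrix Anal. Appl. 31 (2009), 375--403.

\bibitem{DP24} L.~Dieci and A.~Pugliese, \emph{SVD, joint-MVD, Berry phase, and generic loss of rank for a matrix valued function of 2 parameters}, Linear Algebra Appl. 700 (2024), 137--157.

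\bibitem{FRS} S.~Friedland, J.~W.~Robbin and J.~H.~Sylvester, \emph{On the crossing rule}, Comm. Pure Appl. Math. 37 (1984), 19--37.

\bibitem{HJ} R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JS} N.~Johansson and E.~Sj\"oqvist, \emph{Optimal topological test for degeneracies of real Hamiltonians}, arXiv:quant-ph/0310018.

\bibitem{Kh} R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{Lax} P.~D.~Lax, \emph{The multiplicity of eigenvalues}, Bull. Amer. Math. Soc. 6 (1982), 213--214.

\bibitem{LBY} H.~Lim, T.~Bzdu\v{s}ek and B.-J.~Yang, \emph{Classification of delicate and multigap topological bands protected by momentum-preserving symmetries}, arXiv:2612.30479.

\bibitem{LH} H.~C.~Longuet-Higgins, \emph{The intersection of potential energy surfaces in polyatomic molecules}, Proc. Roy. Soc. London A 344 (1975), 147--156.

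\bibitem{MC} D.~E.~Manolopoulos and M.~S.~Child, \emph{Cyclic phases at an $n$-fold degeneracy}, Phys. Rev. Lett. 82 (1999), 2223.

\bibitem{MP} V.~A.~Marchenko and L.~A.~Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967), 457--483.

\bibitem{Mu} R.~J.~Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{PM} F.~Pistolesi and N.~Manini, \emph{Geometric phases and multiple degeneracies in harmonic resonators}, arXiv:cond-mat/0007047.

\bibitem{St} M.~Stecconi, \emph{Kac--Rice formula for transverse intersections}, arXiv:2103.10853.

\bibitem{SKWGG} O.~Swartzberg, M.~Kieburg, M.~Wilkinson, T.~Guhr and O.~Gat, \emph{Density of zero-energy conical intersections in chiral random-matrix fields}, arXiv:2612.09462.

\bibitem{Ts} L.-C.~Tsai, \emph{Infinite dimensional stochastic differential equations for Dyson's model}, arXiv:1405.6692.

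\bibitem{WA} M.~Wilkinson and E.~J.~Austin, \emph{Densities of degeneracies and near-degeneracies}, Phys. Rev. A 47 (1993), 2601.

\end{thebibliography}

\end{document}
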